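# Exponential Quantum Speedup of Natural Gradient for Fixed-Mean Gaussian Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost all parameters of a Gaussian variational approximation sit in its covariance matrix, which solves a nonlinear fixed-point equation. We show that a quantum computer can solve this equation with a number of queries independent of the numbers of parameters and observations. The result holds for log-concave generalized linear models with a standard Gaussian prior and curvature at most $\kappa$, when the variational mean is held fixed and the design matrix has a block-encoding and preparable rows. The variational variances are found to root-mean-square error $\epsilon$ with $(L/\epsilon)^{O(L^3)}$ queries, where $L=\log 2\kappa$. Under a further condition, which covers logistic regression with covariate vectors of norm at most one, $(\kappa/\epsilon)^{O(1)}$ queries give accuracy in operator norm. In dimension $d$, classical algorithms need $\Omega(d^{1/4})$ queries at constant $\kappa$ and $\epsilon$. We also prove that the polynomial bound fails without a further condition, and that $\Omega(\sqrt d)$ quantum queries are needed if the mean must be optimized too.

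## I. Introduction

This paper asks whether the exponential speedup of quantum matrix inversion [2] can survive a complete run of Variational Bayes (VB) on a non-conjugate model. Lopatnikova and Tran [1] proposed to compute each natural gradient by quantum matrix inversion. Their scheme returns to a classical computer after every step, so its cost is at least linear in the number of variational parameters. They set aside the fully quantum alternative because its cost grows exponentially with the number of iterations, as in Ref. [3]. They also point out that the convergence speed of natural gradient is an open question.

We show that, for the covariance of a Gaussian approximation, natural gradient converges fast enough to make this exponential cost affordable. Consider a log-concave generalized linear model with curvature bound $\kappa$, and hold the variational mean fixed. A relaxed natural gradient iteration then halves its optimality gap every $O(\log^2\kappa)$ steps, in any dimension (Section II). Given coherent access to the data, including a block-encoding of the design, each step multiplies the quantum cost by a factor that depends on neither the dimension nor the precision. The resulting algorithm needs no warm start, no weak nonlinearity and no intermediate readout (Section III).

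The cost is quasi-polynomial in $\kappa$ and the inverse accuracy, with accuracy measured in root mean square. For a class that includes normalized logistic regression, a refinement gives polynomial cost and accuracy in operator norm (Section IV).

Three lower bounds show that the speedup over classical algorithms is exponential, that the general case is not polynomial, and that the restriction to a fixed mean cannot simply be removed (Section III C). Thus the $d(d+1)/2$ covariance parameters admit a dimension-free quantum algorithm, while adding the $d$ mean parameters rules one out.

## II. A Fast Natural Gradient Iteration for the Variational Covariance

This section sets up the variational problem and states the convergence result on which the quantum algorithm rests.

### A. Gaussian Variational Bayes with Natural Gradient

Let $\theta\in\mathbb R^d$ have prior $N(0,I)$ and posterior density proportional to $e^{-U(\theta)}$, where
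$$
U(\theta)=\tfrac12\|\theta\|^2+\sum_{j=1}^n\phi_j(b_j^\top\theta).
$$
Other Gaussian priors reduce to this form by an affine change of variables. The design matrix $B$ has nonzero rows $b_j^\top$, and we write $u_j=b_j/\|b_j\|$. Throughout, $\kappa\ge2$, $L=\log 2\kappa$, and we assume:

**(A1)** $\|B\|\le1$, and each $\phi_j$ is convex with a $(\kappa-1)$-Lipschitz derivative.

We approximate the posterior by $N(m,\Sigma)$ with $m$ fixed. Maximizing the evidence lower bound amounts to minimizing
$$
F(\Sigma)=\mathbb E_{N(m,\Sigma)}U-\tfrac12\log\det\Sigma .
$$
This is the problem of fitting uncertainty around a given point estimate. If the posterior is symmetric about $m$, it is the whole of Gaussian VB.

As a function of $\Sigma^{1/2}$, the objective is $1$-strongly convex and diverges at the boundary of the positive definite cone (cf. Ref. [4]). It therefore has a unique minimizer $\Sigma_*$.

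With $\xi\sim N(0,1)$, define
$$
w_j(\tau)=1+\mathbb E\,\phi_j''\big(b_j^\top m+\|b_j\|\sqrt\tau\,\xi\big)\in[1,\kappa].
$$
Put $\tau_j=u_j^\top\Sigma u_j$ and $A=I-B^\top B\succeq0$. Gaussian integration by parts gives
$$
2F(\Sigma)=\operatorname{tr}(A\Sigma)+\sum_j\|b_j\|^2\int_0^{\tau_j}w_j(\tau)\,d\tau-\log\det\Sigma+\text{const}.\tag{1}
$$
Hence $2\nabla F=H(\Sigma)-\Sigma^{-1}$, where
$$
H(\Sigma)=A+B^\top\operatorname{diag}\big(w_j(\tau_j)\big)B,\qquad I\preceq H(\Sigma)\preceq\kappa I.\tag{2}
$$
The optimum solves the fixed-point equation $\Sigma_*^{-1}=H(\Sigma_*)$ of Opper and Archambeau [5].

A natural gradient step of size $\rho$ replaces $\Sigma^{-1}$ by $(1-\rho)\Sigma^{-1}+\rho H(\Sigma)$ [6]. This is the population version of the regression step in Ref. [1]. We take $\rho=1/2$ and average the result with the current covariance.

> **Algorithm 1: Relaxed Natural Gradient**
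>
> 1. Set $\Sigma_0=I/\kappa$ and $\alpha=1/(8L)$.
> 2. For $t=0,1,\dots$, set
> $$\Sigma_{t+1}=(1-\alpha)\Sigma_t+2\alpha\big(\Sigma_t^{-1}+H(\Sigma_t)\big)^{-1}.\tag{3}$$

### B. Convergence of Relaxed Natural Gradient

**Theorem 1.** *Under (A1), the iterates of Algorithm 1 satisfy $I/\kappa\preceq\Sigma_t\preceq I$ and*
$$
\tfrac18\|\Sigma_t-\Sigma_*\|_F^2\le F(\Sigma_t)-F(\Sigma_*)\le dL\,e^{-t/(192L^2)}.
$$

The important feature is the logarithmic dependence on $\kappa$. Recent bounds for Gaussian VB, which allow general log-concave targets and a free mean, are polynomial in $\kappa$ [7, 8]. The closest analogues of Theorem 1 are the iterations for Lewis weights of Cohen and Peng [9] and Fazel *et al.* [10], where the role of $w_j$ is played by a power function. All proofs are in the Appendix.

A stronger result is available under an additional condition:

**(A2)** $\tau w_j'(\tau)\le w_j(\tau)/2$ for every $j$ and $0<\tau\le1$.

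Under (A2) the unit natural gradient step is a contraction, by the argument of Ref. [9]. The condition holds whenever $\phi_j''(b_j^\top m+x)$ is a nonincreasing function of $|x|$, as for centered Huber and log-cosh terms. Section IV verifies it for logistic regression.

## III. Quantum Speedup of the Variational Covariance

### A. Quantum Input and Output

A unitary *block-encodes* a matrix if that matrix is its top-left block [11]. A *query* is one use of any of the following unitaries, possibly inverted or controlled:

1. a block-encoding of $B$;
2. a unitary mapping $|j\rangle|0\rangle$ to $|j\rangle|u_j\rangle$;
3. a lookup that, given $|j\rangle$, adds the $j$th data record bitwise to a register.

The $j$th record determines the function $w_j$. Typically it holds the response, the fitted value $b_j^\top m$ and the norm $\|b_j\|$.

If only $B/a$ can be block-encoded, rescaling the $\phi_j$ multiplies $\kappa-1$ by $a^2$. As with quantum matrix inversion, the method is therefore most useful for structured designs, such as sparse or Fourier matrices.

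The output is a block-encoding of the covariance, from which chosen entries can be estimated. To compare with classical algorithms we use a task with classical output.

**The variance problem.** Given $i\in\{1,\dots,d\}$, return $\hat s_i\in[0,1]$, so that
$$
\frac1d\sum_{i=1}^d\mathbb E\big(\hat s_i-(\Sigma_*)_{ii}\big)^2\le\epsilon^2 .
$$

### B. Fully Quantum VB Algorithm

The nonlinearity in (2) acts on $n$ separate numbers $\tau_j$, but none of them has to be measured. The second oracle implements the isometry $V_0=\sum_j|j\rangle\langle j|\otimes u_j$, and
$$
V_0^\dagger(I\otimes\Sigma)V_0=\operatorname{diag}(\tau_1,\dots,\tau_n).\tag{4}
$$
One use of a block-encoding of $\Sigma$ thus presents all the $\tau_j$ as eigenvalues, with no loss in $n$ or $d$. Matrix functions then act on all of them at once.

> **Algorithm 2: Quantum Natural Gradient without Readout**
>
> 1. Start with a circuit that block-encodes a constant multiple of $\Sigma_0$.
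> 2. For $t=0,\dots,T-1$, use the circuit for $\Sigma_t$ as a subroutine to:
>    - encode $\operatorname{diag}(\tau_j)$ by (4);
>    - apply $w_j$ to the $j$th entry and form $H(\Sigma_t)$;
>    - form $\Sigma_{t+1}$ by the two matrix inversions in (3);
>    - amplify the result to the original normalization.
> 3. Return the circuit for $\Sigma_T$.

Running every subroutine at the same precision would cost logarithmic factors at each level, and their product would be superpolynomial in $1/\epsilon$. We avoid this by feeding cheaper, less accurate copies of the input to the higher terms of each Chebyshev series (Lemma 2). Log-free composition is known in other settings, by other methods [12, 13].

Under (A2) we also whiten the problem after each step, so that the cost of a step is governed by its length, and we finish with Newton steps.

**Theorem 2.** *Assume (A1), a fixed mean and the access model of Section III A, and let $0<\epsilon\le1/2$. There is a matrix $\widehat\Sigma$ such that, for every $\delta\in(0,1)$, a circuit with at most $Q/\delta$ queries block-encodes $c_0\widehat\Sigma$ to within $\delta$ in operator norm. Here $c_0>0$ is an absolute constant, and the following guarantees are available.*

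*(a) In general, $Q=(L/\epsilon)^{O(L^3)}$, with*
$$
F(\widehat\Sigma)-F(\Sigma_*)\le\epsilon^2d/8,\qquad\|\widehat\Sigma-\Sigma_*\|_F\le\epsilon\sqrt d .
$$

*(b) If (A2) also holds, $Q=(\kappa/\epsilon)^{O(1)}$, with*
$$
e^{-\epsilon}\Sigma_*\preceq\widehat\Sigma\preceq e^{\epsilon}\Sigma_* .
$$

*All implied constants are absolute. If records have $\operatorname{polylog}(nd)$ bits and $w_j$ can be evaluated from its record in polynomial time, the gate count is polynomial in $Q/\delta$ and $\log(nd)$.*

For any preparable unit vector $v$, a total of $O(\epsilon^{-2})$ Hadamard tests estimate $v^\top\widehat\Sigma v$ to within $\epsilon$. The variance problem is therefore solved within the stated bounds on $Q$. In case (b), the guarantee holds for each individual variance and covariance.

### C. Complexity of the Variance Problem

**Theorem 3.** *The following lower bounds hold even when $B$ is known and only record lookups are counted.*

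*(a) Let $\kappa=3$, $\epsilon=10^{-3}$, and let $d$ be a power of $4$. Every classical randomized algorithm for the variance problem under (A1) and (A2) makes $\Omega(d^{1/4})$ queries.*

*(b) There is an absolute $c>0$ with the following property. For all sufficiently large $\kappa$ and all $\epsilon\le\epsilon_0(\kappa)$, there is a dimension $d\le\epsilon^{-C(\kappa)}$ in which every quantum algorithm for the variance problem under (A1) makes at least $\epsilon^{-c\sqrt L}$ queries.*

*(c) Suppose that $\Sigma_*$ is instead defined by optimizing over both $m$ and $\Sigma$, and that the $j$th record specifies $\phi_j$. For $\kappa$, $\epsilon$ and $d$ as in (a), every quantum algorithm for the variance problem under (A1) makes $\Omega(\sqrt d)$ queries.*

At the parameters of part (a), Theorem 2 uses $O(1)$ queries and $\operatorname{polylog}(d)$ gates. The hard instances there are Gaussian, and Theorem 2 shows that dimension-free cost extends from them to the whole nonlinear class. By part (b), the best exponent of $1/\epsilon$ under (A1) lies between orders $\sqrt{\log\kappa}$ and $\log^3\kappa$.

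**Table I.** Query complexity of the variance problem. The lower bounds hold in the parameter ranges of Theorem 3.

| Setting | Quantum upper bound | Lower bound |
|---|---|---|
| Fixed mean, (A1) and (A2) | $(\kappa/\epsilon)^{O(1)}$ | classical: $\Omega(d^{1/4})$ |
| Fixed mean, (A1) | $(L/\epsilon)^{O(L^3)}$ | quantum: $\epsilon^{-\Omega(\sqrt L)}$ |
| Free mean, (A1) | none independent of $d$ | quantum: $\Omega(\sqrt d)$ |

Part (a) uses a hidden subspace, in the manner of Simon [14]. Ji *et al.* [15] prove a closely related classical bound for normalized traces. Parts (b) and (c) use the polynomial method [16, 17]. The use of high-girth graphs in (b) follows classical lower bounds for local linear solvers [18].

## IV. An Example: Bayesian Logistic Regression

Consider logistic regression, the model fitted in Ref. [1], with prior $N(0,I)$ and covariate vectors satisfying $\|x_j\|\le1$. Suppose that the covariate matrix $X$ has a block-encoding of $X/a$, with $a\ge2$. Taking $B=X/a$ gives (A1) with $\kappa=1+a^2/4$.

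The function $g(t)=\log(1+e^t)$ satisfies $g''''=g''(1-6g'')\le g''$. Hence, for every choice of $m$,
$$
w_j'(\tau)=\tfrac12a^2\|x_j\|^2\,\mathbb E\,g''''\big(x_j^\top m+\|x_j\|\sqrt\tau\,\xi\big)\le\tfrac12w_j(\tau),
$$
and (A2) holds.

Suppose, for instance, that $X$ has at most $s\ge2$ nonzero entries in each row and column. Sparse access gives $a=s$ [11], and each row state or record costs $O(s)$ lookups of $X$ and $m$. Any entry of $\Sigma_*$, or any predictive variance $x_j^\top\Sigma_*x_j$, is then found to within $\epsilon$ with $(s/\epsilon)^{O(1)}$ lookups, however large $n$ and $d$ are.

## V. Conclusion

For log-concave generalized linear models with a block-encoded design, the covariance part of Gaussian VB can be run entirely on a quantum computer at a query cost independent of dimension. Natural gradient makes this possible by keeping the recursion shallow.

The result differs from earlier quantum methods for nonlinear problems. Carleman methods require the nonlinearity to be weak relative to the linear part [19, 20], and the method of Ref. [21] treats noisy dynamics. Quantum Newton's method [22] measures every update and supports convergence under this readout numerically. Quantum Riccati solvers [23] treat quadratic matrix equations, without entrywise nonlinearities.

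Nested functions of diagonal block-encodings appear in quantum Kolmogorov–Arnold networks [24], at a cost exponential in depth. Apers and Gribling [25] approximate Lewis weights at a cost that grows as $\sqrt n$ and polynomially in $d$. We know of no earlier dimension-free algorithm for the equation $\Sigma^{-1}=H(\Sigma)$ with general log-concave likelihoods.

Our constants are large, and we make no claim of near-term practicality. The exact exponent between Theorems 2(a) and 3(b) remains open, as does the extension to non-Gaussian variational families.

## Appendix

### Proof of Theorem 1

We begin with the regularity that Gaussian averaging provides. Put $\psi_j(\ell)=\log w_j(e^\ell)$.

**Lemma 1.** *On the real line, $-\frac12\le\psi_j'\le4L$, and $|\psi_j^{(p)}|\le p!\,(12L)^p$ for all $p\ge1$.*

*Proof.* Fix $\ell$. Changing the variance in the Gaussian density gives, for complex $|\zeta|\le1/4$,
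$$
R(\zeta):=\frac{w_j(e^{\ell+\zeta})}{w_j(e^\ell)}=\widetilde{\mathbb E}\exp\Big(-\frac\zeta2-\frac{\xi^2}{2}(e^{-\zeta}-1)\Big).
$$
Here $\widetilde{\mathbb E}$ reweights $N(0,1)$ by a density proportional to $1+\phi_j''$, so this density is at most $\kappa$. In particular,
$$
\psi_j'(\ell)=\tfrac12\widetilde{\mathbb E}(\xi^2-1)\ge-\tfrac12 .
$$

The exponent has modulus at most $|\zeta|(1+\xi^2)$, and $\widetilde{\mathbb E}e^{(1+\xi^2)/4}\le\kappa e^{1/4}\sqrt2\le2\kappa$. Jensen's inequality gives
$$
|R(\zeta)-1|\le e^{4L|\zeta|}-1 ,
$$
so $\psi_j'\le4L$. On $|\zeta|\le1/(12L)$ the right side is below $1/2$. There $\log R$ is holomorphic and bounded by $1$, and Cauchy's estimate finishes the proof. ∎

The bounds $I/\kappa\preceq\Sigma_t\preceq I$ follow from (2) and (3) by induction. Fix $\Sigma=\Sigma_t$ and put $\beta=4L$, so that $\alpha=1/(2\beta)$. Let $\widetilde H=\Sigma^{1/2}H(\Sigma)\Sigma^{1/2}$, with eigenvalues $h_i\ge1/\kappa$.

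*Decrease in one step.* We have
$$
\Sigma_{t+1}=\Sigma^{1/2}(I+Y)\Sigma^{1/2},\qquad Y=\alpha(I-\widetilde H)(I+\widetilde H)^{-1},\qquad\|Y\|\le\alpha .
$$
The step multiplies $\tau_j$ by $1+y_j$, where $y_j=v_j^\top Yv_j$ and $v_j=\Sigma^{1/2}u_j/\sqrt{\tau_j}$ is a unit vector. Since $\psi_j'\le\beta$ and $|y_j|\le1/(2\beta)$, for either sign of $y_j$,
$$
\int_{\tau_j}^{\tau_j(1+y_j)}w_j\le\tau_jw_j(\tau_j)\int_0^{y_j}(1+y)^\beta dy\le\tau_jw_j(\tau_j)\,(y_j+\beta y_j^2).
$$
Insert this in (1). Using $y_j^2\le v_j^\top Y^2v_j$ and $A\succeq0$, we get
$$
2F(\Sigma_{t+1})-2F(\Sigma)\le\operatorname{tr}\big[\widetilde H(Y+\beta Y^2)\big]-\log\det(I+Y).
$$
Now $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. An eigenvalue $h$ of $\widetilde H$ therefore contributes at most $(h-1)y+\beta(h+1)y^2$, where $y=\alpha(1-h)/(1+h)$. This yields
$$
F(\Sigma)-F(\Sigma_{t+1})\ge\frac1{8\beta}\sum_i\frac{(h_i-1)^2}{h_i+1}.\tag{5}
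$$

*Size of the gap.* Write $\Sigma_*=\Sigma^{1/2}Z^2\Sigma^{1/2}$ with $Z\succ0$. For a standard Gaussian vector $\boldsymbol\xi$, the function $Z\mapsto\mathbb E\,U(m+\Sigma^{1/2}Z\boldsymbol\xi)$ is convex, and its gradient at $I$ is $\widetilde H$. Hence
$$
F(\Sigma_*)-F(\Sigma)\ge\operatorname{tr}\big[\widetilde H(Z-I)\big]-\log\det Z .
$$
The right side is smallest at $Z=\widetilde H^{-1}$, so
$$
F(\Sigma)-F(\Sigma_*)\le\sum_i(h_i-1-\log h_i)\le6L\sum_i\frac{(h_i-1)^2}{h_i+1}.\tag{6}
$$
For $h\ge1/2$, the last step uses $h-1-\log h\le(h-1)^2/h$. For $1/\kappa\le h\le1/2$, it uses $h-1-\log h\le L$ and $(h-1)^2/(h+1)\ge1/6$.

*Conclusion.* By (5) and (6), each step multiplies the gap by at most $1-1/(192L^2)$. At $t=0$ all $h_i\le1$, so the first inequality in (6) bounds the gap by $dL$. Finally, strong convexity and $\Sigma,\Sigma_*\preceq I$ give
$$
\|\Sigma-\Sigma_*\|_F^2\le4\|\Sigma^{1/2}-\Sigma_*^{1/2}\|_F^2\le8\big(F(\Sigma)-F(\Sigma_*)\big).\qquad∎
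$$

### Proof of Theorem 2

We use three standard constructions [11, 26].

- Products, adjoints and linear combinations with coefficient $\ell_1$-norm at most one can be block-encoded with one use of each constituent.
- If a Hermitian $X$ is block-encoded, then so is the Chebyshev polynomial $\mathsf T_k(X)$, with $k$ uses.
- A diagonal contraction whose $j$th entry is determined by the $j$th record can be block-encoded with two queries.

Say that $X$ has *price* $M\ge1$ at *scale* $\Lambda\ge\|X\|$ if, for every $\delta\in(0,1)$, at most $M/\delta$ queries block-encode $X/\Lambda$ to within $\delta$. Scales and circuits depend only on known parameters.

**Lemma 2.** *There is an absolute constant $\Lambda_0\ge1$ for which the following hold.*

*(i) A sum, product, adjoint or tensor product with the identity has price at most a constant times the largest price of its inputs. Scales add under sums and multiply under products.*

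*(ii) Let $X$ be Hermitian, of price $M$ at scale $\Lambda\ge1$, with spectrum in a known interval. Suppose that $f$ and its first seven derivatives are bounded by $K\ge2$ within distance $1/K$ of that interval. Then $f(X)$ has price $O(M)$ at scale $(K\Lambda)^{O(1)}$. If $X$ is diagonal, the function applied to its $j$th entry may depend on the $j$th record.*

*(iii) If $X$ has price $M$ at scale $\Lambda$, and $\|X\|\le r\le\Lambda$ with $r$ known, then $X$ has price $O((\Lambda/r)^5M)$ at scale $\Lambda_0r$.*

*Proof.* For (i), split the error between the inputs. Parts (ii) and (iii) rest on the following claim.

*Claim.* Let $X$ be Hermitian, of price $M$ at scale $1$. Let the $C_k$ be scalars or record-dependent diagonal matrices, with known bounds $\|C_k\|\le c_k$. Suppose that $\sum_kc_k\le1$ and $\sum_kk^5c_k\le S$, where $S\ge1$. Then $\sum_kC_k\mathsf T_k(X)$ has price $9SM$ at scale $1$.

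To prove it, let $X,Y$ be Hermitian contractions. The Chebyshev recurrence gives
$$
\mathsf T_k(X)-\mathsf T_k(Y)=\mathsf U_{k-1}(X)(X-Y)+2\sum_{i=1}^{k-1}\mathsf U_{k-1-i}(X)(X-Y)\mathsf T_i(Y).
$$
The second-kind polynomials satisfy $|\mathsf U_i|\le i+1$ on $[-1,1]$. Therefore
$$
\|\mathsf T_k(X)-\mathsf T_k(Y)\|\le k^2\|X-Y\|.
$$

Given $\delta$, put $\delta_k=\delta k^3/S$ for $k\ge1$, and discard the terms with $\delta_k\ge1$. In each remaining term, replace $X$ by the Hermitian part of a $\delta_k$-approximation, which costs $2M/\delta_k$ queries per use. Whether kept or discarded, term $k$ contributes error at most $c_kk^2\delta_k$. The total error is thus at most $\delta$. The number of queries is at most
$$
2+\sum_{k\ge1}\frac{4kM}{\delta_k}\le\frac{9SM}{\delta},
$$
which proves the claim.

For (ii), multiply $f(\Lambda x)$ by a smooth cutoff that equals one on the rescaled interval and vanishes at distance $1/(K\Lambda)$ from it. Substitute $x=\cos\vartheta$ and integrate by parts seven times. The Chebyshev coefficients are at most $(K\Lambda)^{O(1)}(1+k)^{-7}$. After division by $(K\Lambda)^{O(1)}$, the claim applies with $S=O(1)$.

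For (iii), pass to the Hermitian dilation and put $\rho=r/\Lambda$. If $\rho\ge1/\Lambda_0$, multiplication by a scalar suffices. Otherwise, fix a smooth $\chi$ equal to one on $[-1,1]$ and supported on $[-2,2]$, and take
$$
f(x)=\Lambda_0^{-1}(x/\rho)\,\chi(x/\rho).
$$
For $\Lambda_0\ge4$, the function $f(\cos\vartheta)$ has support of measure $O(\rho)$ and $p$th derivative $O(\Lambda_0^{-1}\rho^{-p})$. Its coefficients are therefore
$$
O\big(\Lambda_0^{-1}\rho\min\{1,(k\rho)^{-7}\}\big).
$$
For a large absolute $\Lambda_0$ these bounds sum to at most one, and $S=O(\rho^{-5})$. ∎

**Part (a).** Suppose that $\Sigma_t$ has price $M$ at scale $\Lambda_0$. By (4), $\operatorname{diag}(\tau_j)$ has price $O(M)$, and its spectrum lies in $[1/\kappa,1]$. By Lemma 1, the functions $w_j$ satisfy Lemma 2(ii) there with $K=\kappa^{O(1)}$. The same holds for $x\mapsto1/x$ on the spectra of $\Sigma_t$ and $\Sigma_t^{-1}+H(\Sigma_t)$.

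Equations (2) and (3) involve a bounded number of operations. Hence $\Sigma_{t+1}$ has price $O(M)$ at scale $\kappa^{O(1)}$. Since $\|\Sigma_{t+1}\|\le1$, Lemma 2(iii) gives price $\kappa^{O(1)}M$ at scale $\Lambda_0$.

By induction, $\Sigma_T$ has price $\kappa^{O(T)}$. Take $\widehat\Sigma=\Sigma_T$ with $T=\lceil192L^2\log(8L/\epsilon^2)\rceil$ and apply Theorem 1.

**Part (b).** We identify vectors with diagonal matrices. For $x\in\mathbb R^n$, define
$$
\Sigma(x)=(A+B^\top e^xB)^{-1},\qquad\ell_j(x)=\log u_j^\top\Sigma(x)u_j,\qquad\Psi_j(x)=\psi_j(\ell_j(x)).
$$
The map $\Psi$ is the unit natural gradient step. It takes values in $[0,L]^n$ and has a fixed point $x_*$ with $\Sigma(x_*)=\Sigma_*$.

The Jacobian of $\ell$ is $-P$, where
$$
P_{jk}=\frac{e^{x_k}(u_j^\top\Sigma(x)b_k)^2}{u_j^\top\Sigma(x)u_j}\ge0,\qquad\sum_kP_{jk}\le1 .
$$
The row-sum bound follows from $B^\top e^xB\preceq\Sigma(x)^{-1}$. On $[0,L]^n$ we have $\ell\le0$, so (A2) and Lemma 1 give $|\psi_j'|\le1/2$. Thus $\Psi$ is a $\frac12$-contraction there in $\|\cdot\|_\infty$.

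*Whitened coordinates.* Let $J$ be the isometry formed by the first $d$ columns of the block-encoding of $B$. Extend vectors in $\mathbb R^n$ by zeros to the remaining rows of $J$, so that $\Sigma(x)^{-1}=J^\dagger e^xJ$. For a square matrix $C$ with $CC^\dagger=\Sigma(x)$, define the isometries
$$
E=e^{x/2}JC,\qquad V=\sum_j|j\rangle\langle j|\otimes e^{-\ell_j/2}C^\dagger u_j .
$$
At $x=0$ we take $C=I$, so that $E=J$, $V=V_0$ and $\ell=0$.

To move from $x$ to $x+z$, set
$$
G=E^\dagger e^zE,\qquad D=V^\dagger(I\otimes G^{-1})V .
$$
The factor $CG^{-1/2}$ is valid at $x+z$, and it gives the updates
$$
E^+=e^{z/2}EG^{-1/2},\qquad V^+=(I\otimes G^{-1/2})VD^{-1/2},\qquad\ell^+=\ell+\log D.\tag{7}
$$
The Jacobian of $\Psi$ acts on a vector $y$ by
$$
\Psi'(x)y=-\psi'(\ell)\,V^\dagger(I\otimes E^\dagger yE)V.\tag{8}
$$

*The iteration.* Every step has the form
$$
z=\sum_{i=0}^{k-1}\Psi'(x)^i\big(\Psi(x)-x\big).
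$$
Write $\Delta=x-x_*$ and $K_2=400L^2$. Starting from $x=0$, take $O(\log2L)$ steps with $k=1$, enough to ensure $\|\Delta\|_\infty\le1/(8K_2)$.

In this neighborhood of $x_*$, the bound $|\psi_j''|\le288L^2$ gives $|\psi_j'|\le3/4$. For complex $z$ with $\|z\|_\infty\le1/10$, each $\log D_{jj}$ is holomorphic and bounded by $1$. Second directional derivatives of $\ell_j$ are therefore at most $200$ in directions of unit sup norm. Those of $\Psi_j$ are at most $K_2$ in the neighborhood.

Taylor's theorem now gives
$$
\Psi(x)-x=(\Psi'(x)-I)\Delta+\mathrm{rem},\qquad\|\mathrm{rem}\|_\infty\le\tfrac12K_2\|\Delta\|_\infty^2 .
$$
The sum defining $z$ telescopes on the first term. With $\eta=4K_2\|\Delta\|_\infty\le1/2$, we obtain
$$
\eta^+\le(3/4)^k\eta+\eta^2/2 .
$$
For $s=0,1,\dots$, take $k=3(2^s+1)$. By induction, $\eta\le2^{-2^s}$ after $s$ such steps. Stop at the first $s$ with $2^{-2^s}\le\epsilon$. Then $\|\Delta\|_\infty\le\epsilon$, so $\widehat\Sigma=\Sigma(x)$ satisfies the stated matrix inequalities.

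*The cost.* Every step of both phases at least halves $\|\Delta\|_\infty$. Step $t$ therefore has $\|z\|_\infty\le a_t:=\frac32\,2^{-t}L$, and $\|x\|_\infty,\|\ell\|_\infty\le2L$ throughout.

We maintain $E$ and $V$ at scale $\Lambda_0$, and $x$ and $\ell$ at scale $2\Lambda_0L$. Suppose all four have price $M$. By Lemmas 1 and 2:

- $\Psi(x)-x$ has price $O(M)$ at scale $L^{O(1)}$;
- $\psi'(\ell)$ has price $L^{O(1)}M$ at scale $\Lambda_0$.

Each use of (8) multiplies the scale and the largest price by a constant. Thus $z$ has price $(2^kL)^{O(1)}M$ at scale $(2^kL)^{O(1)}$.

The updates (7) use a bounded number of operations, and the spectra of $e^z$, $G$ and $D$ lie in $[e^{-a_t},e^{a_t}]$. After Lemma 2(iii) restores the scales, the step has multiplied the price by $(2^kLe^{a_t})^{O(1)}$.

Over the whole run, $\sum_ta_t\le3L$, the values of $k$ sum to $O(\log(L/\epsilon))$, and there are $O(\log2L+\log\log(4/\epsilon))$ steps. The product of the factors is
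$$
(\kappa/\epsilon)^{O(1)}L^{O(\log2L+\log\log(4/\epsilon))}=(\kappa/\epsilon)^{O(1)}.
$$
Forming $(J^\dagger e^xJ)^{-1}$ from the final $x$, at scale $2\Lambda_0$, costs a further factor $\kappa^{O(1)}$. We may take $c_0=1/(2\Lambda_0)$ in both parts.

**Gate count.** Charge every constant matrix one dummy query, as the bounds above allow. The circuit is then a tree of compositions of size polynomial in $Q/\delta$. Its other operations are reflections, preparations of coefficient states and record-controlled rotations. Each needs only inverse-polynomial accuracy, and the Chebyshev coefficients can be computed to that accuracy by Riemann sums. ∎

### Proof of Theorem 3

Let $\mathsf W$ be the orthogonal $d\times d$ Walsh–Hadamard matrix. Parts (a) and (c) use the design
$$
B=\frac1{\sqrt2}\begin{pmatrix}I\\ \mathsf W\end{pmatrix}.\tag{9}
$$

**Part (a).** Let $m=0$ and $\phi_j(t)=o_jt^2$, where the record $o_j\in\{0,1\}$ says whether observation $j$ is present. Conditions (A1) and (A2) hold with $\kappa=3$. Split $o$ into halves $o^{(1)},o^{(2)}$, indexed by $\mathbb F_2^{\log_2d}$, and set
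$$
X=\operatorname{diag}(2o^{(1)}-1),\qquad Y=\mathsf W\operatorname{diag}(2o^{(2)}-1)\mathsf W .
$$
Then $\Sigma_*=\big(2I+(X+Y)/2\big)^{-1}$.

We compare two distributions. Under $\mathcal D_0$, all bits are independent and uniform. Under $\mathcal D_1$, choose a uniformly random subspace $\mathcal V$ of size $\sqrt d$. Then give $o^{(1)}$ an independent uniform value on each coset of $\mathcal V$, and do the same for $o^{(2)}$ on the cosets of $\mathcal V^\perp$.

Both distributions are invariant under separate sign changes of $X$ and $Y$. Put $Z=(XY+YX)/2$ and $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$. Averaging over these sign changes gives
$$
\mathbb E\,\overline{\operatorname{tr}}\,\Sigma_*=4\,\mathbb E\,\overline{\operatorname{tr}}\,(7I-Z)^{-1}=\frac47+\frac4{49}\,\mathbb E\,\overline{\operatorname{tr}}\big[Z^2(7I-Z)^{-1}\big].
$$

Under $\mathcal D_1$, the entry $Y_{ab}$ vanishes unless $a+b\in\mathcal V$. Hence $X$ and $Y$ commute, $Z^2=I$, and the last expectation is at least $1/8$.

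Under $\mathcal D_0$,
$$
\mathbb E\,\overline{\operatorname{tr}}(XYXY)=\frac1d\sum_a\mathbb EY_{aa}^2=\frac1d .
$$
So $\mathbb E\,\overline{\operatorname{tr}}Z^2=(1+1/d)/2$, and the last expectation is at most $(1+1/d)/12$.

For large $d$, the two values of $\mathbb E\,\overline{\operatorname{tr}}\,\Sigma_*$ therefore differ by at least $1/300$. Run the algorithm on a uniformly random $i$. Its mean outputs under the two distributions must differ by at least $1/300-2\epsilon=1/750$.

Now answer its $Q$ distinct queries with independent uniform bits, and draw $\mathcal V$ independently. This simulates $\mathcal D_0$. It also simulates $\mathcal D_1$, unless two queries to the same half lie in one coset of the corresponding subspace. That event has probability at most $Q^2/\sqrt d$. Hence $Q^2\ge\sqrt d/750$.

The quantum bounds need one more lemma.

**Lemma 3.** *Suppose that each record depends on at most one coordinate of $r\in\{\pm1\}^d$. Let $f(r)\in[0,1]$ be the mean output of a quantum algorithm making $Q$ lookups. Let $\chi=|S|^{-1/2}\sum_{k\in S}\sigma_kr_k$, with fixed signs $\sigma_k$. Then, for uniform $r$,*
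$$
|\mathbb E f\chi|\le Q/\sqrt{|S|}.
$$

*Proof.* The function $f$ is a polynomial of degree at most $2Q$ [16]. Let $p(t)$ be its mean when the $r_k$ are independent, with mean $\sigma_kt$ on $S$ and mean zero elsewhere. Then $p$ has degree at most $2Q$ and maps $[-1,1]$ into $[0,1]$. Moreover, $p'(0)=\sqrt{|S|}\,\mathbb Ef\chi$. Bernstein's inequality applied to $p-\frac12$ gives $|p'(0)|\le Q$. ∎

**Part (b).** Take a 3-regular bipartite graph with $d$ v-nodes on one side and $d$ f-nodes on the other. Its girth is chosen below. Let $\Gamma$ be its incidence matrix, with rows indexed by f-nodes.

*The model.* Set $m=0$. An f-node with neighbors $i,i',i''$ contributes the four rows
$$
(\mathbf e_i\pm\mathbf e_{i'}\pm\mathbf e_{i''})/4 .
$$
All of these rows use the same even function $\phi$, with $\phi''(x)=(\kappa-1)\mathbf 1\{|x|>x_0\}$. A v-node $i$ contributes the row $\mathbf e_i/4$, with the function $(1+\sqrt\epsilon\,r_i)x^2/2$. Then $B^\top B=\frac{13}{16}I$, and (A1) holds.

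The objective is invariant under changing the sign of any coordinate. By uniqueness, $\Sigma_*$ is diagonal. At $\Sigma=\operatorname{diag}(s)$,
$$
2\frac{\partial F}{\partial s_i}=\frac{17+\sqrt\epsilon\,r_i}{16}+\frac14\big(\Gamma^\top\omega(\Gamma s)\big)_i-\frac1{s_i},\tag{10}
$$
where $\omega(t)=(\kappa-1)\Pr(|\xi|\sqrt t/4>x_0)$ is applied entrywise.

Put $s_0=16/29$. Define $z_0$ by $(\kappa-1)\Pr(|\xi|>z_0)=1$, and take $x_0=z_0\sqrt{3s_0}/4$. Then $\omega(3s_0)=1$. Without the $\sqrt\epsilon$ term, (10) vanishes at $s=s_0\mathbf 1$.

The Jacobian of (10) at that point is $s_0^{-2}R^{-1}$, where
$$
R=(I+a^{-2}\Gamma^\top\Gamma)^{-1},\qquad a^{-2}=s_0^2\,\omega'(3s_0)/4 .
$$
The Gaussian Mills-ratio bound gives $\omega'(3s_0)\ge z_0^2/(6s_0)$. Since $z_0^2\sim2\log\kappa$, we have $1/a=\Omega(\sqrt L)$. We take $\kappa$ large enough that $a\le1$.

*Linear response.* Let $v=-s_0^2\sqrt\epsilon\,Rr/16$. The rows of $R$ have norm at most one, so $\mathbb Ev_i^4\le3\epsilon^2$ for uniform $r$.

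Let $\bar v$ be $v$ clipped to $[-1/4,1/4]$, and note that $|\bar v_i-v_i|\le4v_i^2$. By Taylor's theorem, (10) at $s_0\mathbf 1+\bar v$ is $O_\kappa(\sum_kv_k^2)$. The sum runs over the seven v-nodes within distance two of $i$. Strong convexity in the variables $\sqrt{s_i}$ now gives
$$
\frac1d\sum_i\mathbb E\big((\Sigma_*)_{ii}-s_0-v_i\big)^2=O_\kappa(\epsilon^2).
$$
So for some $i$, the algorithm's mean output $f$ is within $O_\kappa(\epsilon)$ of $s_0+v_i$ in $L^2$.

*The response is delocalized.* Define $\varrho\in[1/2,1/\sqrt2)$ by $2\varrho^2+a\varrho=1$. On the infinite 3-regular tree, the entry of $R$ between v-nodes at distance $2l$ is
$$
g_l=\frac a{a+3\varrho}(-\varrho^2)^l .
$$
Indeed, this vector is square-summable, and it satisfies
$$
(a^2+3)g_0+6g_1=a^2,\qquad g_{l-1}+(a^2+4)g_l+4g_{l+1}=0\quad(l\ge1).
$$
The set $S$ of v-nodes at distance $2l$ from $i$ has at least $4^l$ elements. Also $2\varrho^2\ge1/(1+a)\ge e^{-a}$. Therefore
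$$
|g_l|\sqrt{|S|}\ge\tfrac14ae^{-al}.
$$

Choose $l=\lfloor\log(1/\epsilon)/(4a)\rfloor$. On $[-3,3]$, the function $(1+x^2/a^2)^{-1}$ is within $\epsilon$ of a polynomial of degree $O_\kappa(\log(1/\epsilon))$. Hence, for a girth of order $O_\kappa(\log(1/\epsilon))$, row $i$ of $R$ restricted to $S$ is within $2\epsilon$ of its tree value in Euclidean norm. Cubic bipartite graphs of this girth exist with $d\le\epsilon^{-C(\kappa)}$ [27].

Apply Lemma 3 with this $S$ and all signs positive. For sufficiently small $\epsilon$,
$$
Q\,2^{-l}\ge|\mathbb Ef\chi|\ge\Omega_\kappa(\epsilon^{3/4})-O_\kappa(\epsilon)\ge\epsilon .
$$
Thus $Q\ge\epsilon2^l$, which is at least $\epsilon^{-c\sqrt L}$ for large $\kappa$.

**Part (c).** Use the design (9). Give the first $d$ rows the function $\max(t,0)^2$. Give row $d+j$ the function $(t-y_0r_j/\sqrt2)^2$, where $y_0$ is a large absolute constant. Condition (A1) holds with $\kappa=3$. With $\chi=\mathsf Wr$,
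$$
U(\theta)=\tfrac12\sum_i\big[\theta_i^2+\max(\theta_i,0)^2+(\theta_i-y_0\chi_i)^2\big].
$$
The posterior is a product, so the optimal Gaussian is diagonal by Hadamard's determinant inequality.

Thus $(\Sigma_*)_{ii}=s(y_0\chi_i)$, where $s(y)$ is the variance of the optimal one-dimensional approximation $N(\mu,s)$. Its stationarity equations are
$$
2\mu+\mathbb E\max(\theta,0)=y,\qquad1/s=2+\Pr(\theta>0).
$$
As $y\to\pm\infty$ we have $\mu\to\pm\infty$. Hence $s(+\infty)=1/3$ and $s(-\infty)=1/2$.

As $y_0\to\infty$, uniformly in $d$ and $i$,
$$
\mathbb E\big[s(y_0\chi_i)\chi_i\big]=-\tfrac1{12}\mathbb E|\chi_i|+o(1).
$$
Since $\mathbb E\chi_i^2=1$ and $\mathbb E\chi_i^4\le3$, we have $\mathbb E|\chi_i|\ge1/\sqrt3$. Fix $y_0$ so that the left side has modulus at least $1/25$.

For some $i$, the algorithm's mean output is within $\epsilon$ of $s(y_0\chi_i)$ in $L^2$. Lemma 3, with $S$ the set of all coordinates, gives $Q\ge(1/25-\epsilon)\sqrt d$. ∎
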